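# Estimation for shift-invariant integrated models: a capacity criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An integrated regressor of dimension three or more is transient, so a regression function cannot be estimated from it without structural restrictions. We determine which shift-invariant linear restrictions suffice. Among Fourier transforms of finite measures, every closed model of this kind is described by a set $\Lambda$ of frequencies. Suppose that the increments form a full-rank linear process of given law, with geometrically decaying coefficients and light-tailed innovations of bounded density, and that the errors are exogenous Gaussian white noise. We prove that consistent pointwise estimation over a smoothness ball of the model is possible if and only if $\Lambda$ has zero Riesz capacity of order two. A truncated capacity gives the minimax risk up to a power of $\log n$. Spectra of dimension below two are therefore estimable and those of dimension above two are not, whatever the number of regressors. No recurrent index is required. The consistency criterion is extended to general random walks with martingale difference errors. For Gaussian random walks, the spectrum may also be unknown within a family of limited dimension and entropy.

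## 1. Introduction

Nonlinear regression on a scalar integrated process has a well-developed theory; see Park and Phillips (2001), Karlsen, Myklebust and Tjøstheim (2007) and Wang and Phillips (2009). Its nonparametric part rests on recurrence: the regressor keeps returning to the point where the function is to be estimated. We consider the multivariate model

$$y_t=f(x_t)+e_t,\qquad x_t=x_{t-1}+v_t\in\mathbb R^d,\qquad x_0=0,\qquad t=1,\dots,n. \tag{1.1}$$

When $d\ge3$, a bounded set receives only finitely many observations, and local averaging fails.

This difficulty motivates Dong, Gao and Tjøstheim (2016). They take $f(x)=\beta^\top x+g(\theta^\top x)$ with an integrable link $g$, so that the unknown function has a recurrent argument, and they find an effective sample size of order $\sqrt n$. Schienle (2008) treats additive models whose regressors are recurrent in pairs, and Dong, Gao, Peng and Tu (2023) treat sums of indices with known links. Each of these works proposes a particular structure. We ask which structures permit estimation at all, whether a recurrent projection is necessary, and what determines the effective sample size.

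An integrated series has no natural origin, so a model for $f$ should be unchanged when $x$ is shifted. Linear models with this property are described by their frequencies. A single-index model with a given direction has its frequencies on a line, an additive model on the coordinate axes, and a model with pairwise interactions on the coordinate planes. Curves, cones and fractal sets define further models.

Our findings are the following. The first two hold under Assumptions A and B below, which require short-memory, light-tailed increments and exogenous errors. The errors are Gaussian in all lower bounds.

1. A smoothness ball of the model with frequency set $\Lambda$ is consistently estimable if and only if
$$\iint\frac{\pi(d\xi)\,\pi(d\eta)}{\|\xi-\eta\|^{2}}=\infty\quad\text{for every probability measure $\pi$ on $\Lambda$.} \tag{1.2}$$
This covers the critical dimension two. It also covers models that are not finite sums of functions of recurrent projections.
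2. Truncating the kernel in (1.2) at $n$ gives the pointwise minimax risk, up to logarithms, for every closed $\Lambda$. In general our estimator uses the law of the regressors. For compact $\Lambda$, an explicit ridge estimator attains the rate without that law, even when $f$ grows polynomially.
3. For random walks not confined to a proper closed subgroup, consistency holds as soon as $\sum_tEf^2(x_t)=\infty$ for each nonzero member of the model. Drift, heavy tails and feedback from martingale difference errors are allowed.
4. For Gaussian random walks and errors, a polynomial rate is attainable when $\Lambda$ is unknown within a family satisfying dimension and entropy bounds. Sums of smooth single-index terms with unknown directions are an example.

Necessity of (1.2) follows from a two-point argument. Sufficiency is harder. The condition only says that each fixed nonzero function has infinite expected energy along the path. In an infinite-dimensional model, a function chosen after seeing the path might still be invisible on it. We rule out the effect of such functions by deleting observations one at a time from a ridge regression. If the estimation error does not vanish, the average of the resulting rank-one updates yields a nonrandom measure that violates (1.2). The argument is an operator version of the last-visit decomposition of Dvoretzky and Erdős (1951).

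Several other ideas come from earlier work. Shift invariance is used to bound filter norms on regular grids by Juditsky and Nemirovski (2009) and Ostrovskii (2024). The log-determinant identity for ridge variances is familiar from Srinivas et al. (2010), and its estimation by a low-rank approximation from Vakili, Khezeli and Picheny (2021). Our linear estimators are in the spirit of Donoho (1994), and the truncated capacity is that of Falconer (2019). Sampling of band-limited fields is studied along designed paths by Unnikrishnan and Vetterli (2013), and numerically along random planar paths by Rastogi and Kumar (2017). We know of no earlier criterion of the form (1.2) for regression.

Section 2 describes the models, estimators and assumptions. Section 3 states the main results, Section 4 gives two extensions, and Section 5 concludes. Appendix A contains the lemmas and Appendix B the remaining proofs.

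We write $\|\cdot\|$ for the Euclidean norm, $B_H$ for the closed ball of radius $H$ about zero, and $\Lambda_H=\Lambda\cap B_H$. Put $\chi_x(\xi)=\exp(\mathrm i\xi^\top x)$ and $F_\nu(x)=\int\chi_x\,d\nu$. The spectrum of a function is the support of its distributional Fourier transform, so that $F_\nu$ has spectrum $\operatorname{supp}\nu$. In $L^2(\mu)$, the norm is $\|\cdot\|_\mu$, the inner product is $\langle u,h\rangle=\int u\bar h\,d\mu$, and $U_x$ is multiplication by $\chi_x$. Positive constants $c$ and $C$ may change between appearances and never depend on $n$.

## 2. Estimation procedure and assumptions

### 2.1. Shift-invariant models

Let $\Lambda\subset\mathbb R^d$ be nonempty, closed and symmetric about zero. Let $\mathcal M(\Lambda)$ consist of the real functions $F_\nu$, where $\nu$ is a finite complex measure on $\Lambda$. Among Fourier transforms of finite measures, these are the only closed shift-invariant linear models.

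**Proposition 2.1.** *A nonzero linear space of real functions of the form $F_\nu$ equals some $\mathcal M(\Lambda)$ if and only if it is closed under shifts and under locally uniform limits of sequences $F_{\nu_j}$ with $\sup_j|\nu_j|(\mathbb R^d)<\infty$.*

For a fixed $\alpha\ge1$ we use the smoothness ball

$$\mathcal F_\alpha(\Lambda)=\Big\{F_\nu\in\mathcal M(\Lambda):\int(1+\|\xi\|)^\alpha\,d|\nu|\le1\Big\},$$

of the type introduced by Barron (1993). For example, if $g$ and its first three derivatives are square integrable, then $g(\theta^\top x)$ is a multiple of a member of $\mathcal F_2(\mathbb R\theta)$. The minimax risk at a fixed point $a\in\mathbb R^d$ is

$$R_n(a)=\inf_{\widehat f}\ \sup_{f\in\mathcal F_\alpha(\Lambda)}E\{\widehat f(a)-f(a)\}^2 .$$

### 2.2. Estimation procedure

Our basic estimators have the form $\widehat f(a)=\operatorname{Re}\sum_tw_ty_t$, with weights depending on the regressors. For a finite positive measure $\mu$ and points $z=(z_1,\dots,z_j)$, define

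$$V_\mu(a;z)=\min_{w\in\mathbb C^j}\Big\{\Big\|\chi_a-\sum_{i=1}^jw_i\chi_{z_i}\Big\|_\mu^2+\|w\|^2\Big\}. \tag{2.1}$$

We call the minimiser for $z=(x_1,\dots,x_n)$ the *ridge weights*. For symmetric $\mu$ they give kernel ridge regression with Gram matrix $G_\mu=(F_\mu(x_s-x_t))_{s,t\le n}$.

For the class $\mathcal F_\alpha(\Lambda)$, put

$$J(w,\xi)=E\Big\{(1+\|\xi\|)^{-2\alpha}\Big|\chi_a(\xi)-\sum_tw_t\chi_{x_t}(\xi)\Big|^2+\|w\|^2\Big\}. \tag{2.2}$$

We choose the function $w=w(x_1,\dots,x_n)$ that minimises $\sup_{\xi\in\Lambda}J(w,\xi)$ subject to $E\|w\|^2\le1$. This choice depends on the law of the regressors.

For compact $\Lambda$ there is an explicit alternative. Fix a growth exponent $p\ge0$, let $\Lambda^+$ be the closed $n^{-1/2}$-neighbourhood of $\Lambda$, and use the ridge weights for

$$\mu(d\xi)=n^{(p+3)(2p+d)}\,1_{\Lambda^+}(\xi)\,d\xi . \tag{2.3}$$

Denote this estimator by $\widetilde f(a)$, and set it to zero if $V_\mu(a;x_1,\dots,x_n)>1$ or $\max_t\|x_t\|>n$.

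### 2.3. Assumptions

**Assumption A.**
(a) The vectors $\varepsilon_j\in\mathbb R^d$, $j\in\mathbb Z$, are i.i.d. with mean zero and a bounded density, and $E\exp(c\|\varepsilon_0\|)<\infty$ for some $c>0$.
(b) The increments are $v_t=\sum_{j\ge0}\rho_j\varepsilon_{t-j}$, where $\|\rho_j\|\le C\varrho^j$ for some $\varrho<1$, and $\rho=\sum_j\rho_j$ is nonsingular.

**Assumption B.**
(a) The errors have mean zero and are independent of the regressors, and $E(\sum_tw_te_t)^2\le\sigma^2\sum_tw_t^2$ for all real constants $w_t$.
(b) In addition to (a), the errors are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$.

**Remark 2.1.** Assumption A is the linear process framework of Dong, Gao and Tjøstheim (2016), with stronger moment and decay conditions. It covers stationary vector ARMA increments with such innovations and no cointegration. Assumption B(a) allows any serial correlation with bounded spectral density. Feedback from the errors to later regressors is treated in Section 4.1.

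## 3. Asymptotic theory

### 3.1. The criterion for consistency

Call $\Lambda$ *thin* if it satisfies (1.2), that is, if its Riesz capacity of order two is zero.

**Theorem 3.1.** *Let Assumption A hold, and fix $a\in\mathbb R^d$ and $\alpha\ge1$.*

*(a) If $\Lambda$ is thin and Assumption B(a) holds, then $R_n(a)\to0$.*

*(b) If $\Lambda$ is not thin and Assumption B(b) holds, then there is an $f\in\mathcal F_\alpha(\Lambda)$ such that no estimator of the regression function at $a$ is consistent under both $f$ and $0$.*

A set is thin if its two-dimensional Hausdorff measure is $\sigma$-finite. It is not thin if its Hausdorff dimension exceeds two [Mattila (1995), Chapter 8].

**Example 3.1.** The model $f(x)=\sum_{j\le K}g_j(A_jx)$, with given matrices $A_j$, corresponds to the union of their row spaces. This set is thin exactly when every $A_j$ has rank at most two. Here the criterion reduces to recurrence of each $A_jx_t$.

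**Example 3.2.** Suppose that $y_t$ aggregates units with their own links and directions:

$$f(x)=\int_0^1g_u\big(\theta(u)^\top x\big)\,du ,$$

where $\theta(\cdot)$ is a given Lipschitz curve on the unit sphere. The frequencies lie in the cone $\{\lambda\theta(u):\lambda\in\mathbb R,\ 0\le u\le1\}$, which has locally finite area and so is thin. The smoothness balls of this model are therefore estimable for every $d$.

For instance, $\theta(u)\propto(1,u,\dots,u^{d-1})^\top$ describes heterogeneous discount factors. When $d\ge3$, a plane through the origin contains at most two of these directions. The model then has no reduction to finitely many recurrent projections.

### 3.2. Rates of convergence

For a nonempty compact set $\Lambda$, define

$$\frac1{\operatorname{Cap}_n(\Lambda)}=\min_\pi\iint\min\{n,\|\xi-\eta\|^{-2}\}\,\pi(d\xi)\,\pi(d\eta), \tag{3.1}$$

where $\pi$ ranges over probability measures on $\Lambda$. Thus $\operatorname{Cap}_n(\Lambda)\ge1/n$. Put $\operatorname{Cap}_n(\emptyset)=0$. By weak compactness and monotone convergence, a closed set $\Lambda$ is thin if and only if $\operatorname{Cap}_n(\Lambda_H)\to0$ for every $H$. Set

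$$r_n=\inf_{H\ge1}\{\operatorname{Cap}_n(\Lambda_H)+H^{-2\alpha}\},\qquad\kappa=5d+14 .$$

**Theorem 3.2.** *Fix $\Lambda$, $a$ and $\alpha\ge1$. Under Assumptions A and B(b), for $n\ge3$,*

$$c\,r_n\le R_n(a)\le C\,r_n(\log n)^\kappa .$$

*The upper bound needs only Assumptions A and B(a).*

**Remark 3.1.** By the Cauchy–Schwarz inequality,

$$\operatorname{Cap}_n(\Lambda)\le C'N/n\quad\text{if $N$ balls of radius $Cn^{-1/2}$ cover $\Lambda$.} \tag{3.2}$$

For a finite union of lines through zero, (3.2) and the uniform distribution on a segment give $\operatorname{Cap}_n(\Lambda_H)\asymp H/\sqrt n$. Hence $r_n\asymp n^{-\alpha/(2\alpha+1)}$. The effective sample size $\sqrt n$ of the single-index model is thus the reciprocal capacity of a segment.

In the critical dimension two, $r_n$ can decrease so slowly that the upper bound is uninformative. Theorem 3.1 therefore needs its own argument.

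Members of $\mathcal M(\Lambda)$ are bounded. To include trending regression functions, let $\mathcal G_p(\Lambda)$ consist of all continuous real $f$ with spectrum in $\Lambda$ and $|f(x)|\le(1+\|x\|)^p$.

**Theorem 3.3.** *Let $\Lambda$ be nonempty, compact and symmetric, and fix $a$ and $p\ge0$. Under Assumptions A and B(a), for $n\ge3$,*

$$\sup_{f\in\mathcal G_p(\Lambda)}E\{\widetilde f(a)-f(a)\}^2\le C\operatorname{Cap}_n(\Lambda)(\log n)^\kappa .$$

*Under Assumptions A and B(b), every estimator has maximal risk at least $c\operatorname{Cap}_n(\Lambda)$ over this class.*

Multiplication by a polynomial does not enlarge a spectrum. The theorem therefore covers partially linear and functional-coefficient models with a given index and band-limited links.

**Remark 3.2.** The quantity $n\operatorname{Cap}_n(\Lambda)$ is the capacity $C^2_r(\Lambda)$ of Falconer (2019) at $r=n^{-1/2}$. For $d\ge3$, his Theorem 1.1 identifies the upper and lower limits of $\log C_r^2(\Lambda)/\log(1/r)$ with the upper and lower box dimensions of almost every planar projection of $\Lambda$. If both equal $s$, the minimax risk in Theorem 3.3 is $n^{s/2-1+o(1)}$.

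## 4. Extensions

### 4.1. General random walks and feedback

With independent increments, moment and density conditions can be dropped. The errors may also influence later regressors, as in Dong, Gao and Tjøstheim (2016).

**Theorem 4.1.** *Let the $v_t$ be i.i.d. with a law whose support generates a dense subgroup of $\mathbb R^d$. Let $(e_t,\mathcal H_t)$ be a martingale difference sequence with $E(e_t^2\mid\mathcal H_{t-1})\le\sigma^2$, and let $x_t$ be $\mathcal H_{t-1}$-measurable. If*

$$\sum_{t=1}^\infty Ef^2(x_t)=\infty\quad\text{for every nonzero }f\in\mathcal F_\alpha(\Lambda), \tag{4.1}$$

*then $R_n(a)\to0$ for every $a$. If (4.1) fails and Assumption B(b) holds, then at some point $a$ no estimator is consistent throughout $\mathcal F_\alpha(\Lambda)$.*

**Remark 4.1.** For i.i.d. increments satisfying Assumption A, applying Theorems 3.1 and 4.1 with Gaussian errors shows that (4.1) is equivalent to thinness. For such increments, Theorem 3.1(a) remains true under feedback.

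### 4.2. Unknown spectrum

Suppose now that $\Lambda$ is only known to belong to a family $\mathcal L$ of closed symmetric sets.

**Assumption C.** There are constants $s_1,s_2\ge0$ and $C_0$ such that the following hold whenever $0<r\le1\le H$.
(a) For each $\Lambda\in\mathcal L$, the set $\Lambda_H$ is covered by at most $C_0(H/r)^{s_1}$ balls of radius $r$.
(b) There is a subfamily $\mathcal L(H,r)$ with $\log|\mathcal L(H,r)|\le C_0(H/r)^{s_2}\log(eH/r)$ such that each $\Lambda_H$, $\Lambda\in\mathcal L$, lies in the closed $r$-neighbourhood of one of its members.

**Theorem 4.2.** *Let the $v_t$ be i.i.d. $N(0,I_d)$, and let Assumptions B(b) and C hold with $s_1+s_2<2$ and $s_1(1+1/\alpha)<2$. For each $a$, there are $\gamma>0$ and an estimator, depending on $\mathcal L$ but not on $\Lambda$, such that*

$$\sup_{\Lambda\in\mathcal L}\ \sup_{f\in\mathcal F_\alpha(\Lambda)}E\{\widehat f(a)-f(a)\}^2\le Cn^{-\gamma}.$$

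**Remark 4.2.** Sums of a fixed number of single-index terms with unknown directions have $s_1=1$ and $s_2=0$. They are covered for every $\alpha>1$, with no separation of the directions.

The family of all closed symmetric sets satisfying (a) satisfies (b) with $s_2=s_1$ and a larger constant. To see this, classify the sets $\Lambda_H$ by the grid cubes of diameter $r$ that they meet. Thus, when $s_1<1$, only the covering bound needs to be known.

## 5. Conclusions

For the shift-invariant models and designs considered here, estimability is decided by the capacity of the frequency set. Recurrence of an index is the special case in which that set is a subspace. The same capacity, truncated at the sample size, gives the minimax risk up to logarithms.

We have not determined the exact logarithmic factors, limit distributions, or the best rate for an unknown spectrum. The estimators in Theorems 3.1, 3.2 and 4.1 use the law of the increments, and it would be useful to remove this dependence.

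## Appendix A: Lemmas

Assumption A holds throughout this appendix. The quantity $V_\mu(a;z)$ is at most $\mu(\mathbb R^d)$ and increases with $\mu$. It decreases when points are added, and it is unchanged by a common shift of $a$ and $z$. Successive Schur complements give

$$\log\det\{I_j+(F_\mu(z_i-z_l))_{i,l\le j}\}=\sum_{i=1}^j\log\{1+V_\mu(z_i;z_{i+1},\dots,z_j)\}. \tag{A.1}$$

In particular, this determinant increases when points are added. Since the increments are stationary,

$$\Gamma_n(\mu):=\frac1nE\log\det(I_n+G_\mu)=\frac1n\sum_{j=0}^{n-1}E\log\{1+V_\mu(0;x_1,\dots,x_j)\}. \tag{A.2}$$

Lemma A.2 bounds the estimation error by $\Gamma_n$, and Lemmas A.3 and A.4 bound $\Gamma_n$ by the capacity. We begin with the regressors. Write $S^{t,j}=(x_{t+i}-x_t)_{i=1}^j$, which has the law of $(x_1,\dots,x_j)$.

**Lemma A.1.**

*(1) For $0\le s<t$ and $u>0$, we have $P(\|x_t-x_s\|>u\sqrt{t-s})\le Ce^{-cu}$.*

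*(2) For all $\xi$, we have $\sum_{t=1}^n|E\chi_{x_t}(\xi)|\le C[1+\min\{n,\|\xi\|^{-2}\}]$.*

*(3) Let $\Psi(b;z_1,\dots,z_j)\in[0,1]$ satisfy, for some $K\ge1$ and every $\zeta\in\mathbb R^d$,*

$$|\Psi(b;z)-\Psi(b';z')|\le K\Big(\|b-b'\|+\|\zeta\|+\sum_i\|z_i-z_i'-\zeta\|\Big). \tag{A.3}$$

*Put $\psi(b)=E\Psi(b;x_1,\dots,x_j)$ and $\delta_t=\exp(-ct^{1/3})$. Then, for $t\ge t_0$,*

$$ct^{-d/2}\int_{B_{\sqrt t}}\psi(b)\,db-CK\delta_t\le E\Psi(x_t;S^{t,j})\le C\int_{B_t}\psi(b)\,db+CK\delta_t. \tag{A.4}$$

*The constants and the integer $t_0$ do not depend on $j$ or $\Psi$.*

*Proof.* We have $E\exp(\lambda^\top\varepsilon_0)\le\exp(C\|\lambda\|^2)$ for small $\lambda$. Hence any sum $W=\sum_iA_i\varepsilon_i$ with $\sum_i\|A_i\|^2\le\tau^2$ satisfies

$$P(\|W\|>u\tau)\le Ce^{-cu}. \tag{A.5}$$

For $x_t-x_s$ we may take $\tau^2=C(t-s)$, which proves (1).

Put $\tilde\rho_i=\sum_{l>i}\rho_l$. For $1\le s\le t$, the coefficient of $\varepsilon_s$ in $x_t$ is $\rho-\tilde\rho_{t-s}$. Its smallest singular value is bounded away from zero when $t-s\ge j_0$, for some $j_0$. Since $\varepsilon_0$ has a density, $|E\chi_{\varepsilon_0}(\xi)|\le\exp(-c\min\{1,\|\xi\|^2\})$. Therefore

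$$|E\chi_{x_t}(\xi)|\le\exp[-c(t-j_0)_+\min\{1,\|\xi\|^2\}],$$

and summation proves (2).

For (3), let $\ell=\lceil t^{1/3}\rceil$. For $i\ge0$ write $x_{t+i}=Z+Y_i+D_i$, where

$$Z=\rho\sum_{s=1}^{t-\ell}\varepsilon_s,\qquad D_i=-\sum_{s=1}^{t-\ell}\tilde\rho_{t+i-s}\varepsilon_s .$$

The $Y_i$ involve only the other innovations and are independent of $Z$. Moreover $E\sum_{i\ge0}\|D_i\|\le C\varrho^\ell$.

Put $\tilde S=(Y_i-Y_0)_{i=1}^j$ and use (A.3) with $\zeta=-D_0$. Replacing $(x_t;S^{t,j})$ by $(Z+Y_0;\tilde S)$ changes the mean of $\Psi$ by at most $CK\varrho^\ell$. So does replacing $(b;S^{t,j})$ by $(b;\tilde S)$. By (A.5),

$$P(\|Y_0\|>\sqrt t)+P(\|Z+Y_0\|>t)\le C\exp(-c\sqrt{t/\ell}).$$

Normalised sums of i.i.d. centred vectors with a bounded density and finite variance have densities converging uniformly to the normal density [Bhattacharya and Ranga Rao (1976), Theorem 19.1]. Thus, for $t\ge t_0$, the density of $Z$ is at least $ct^{-d/2}$ on $B_{2\sqrt t}$. It is also at most $C$ everywhere.

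Integrating out $Z$ on the event $\|Y_0\|\le\sqrt t$ gives the lower bound in (A.4). Integrating it out on $\|Z+Y_0\|\le t$ gives the upper bound. Powers of $t$ in the errors are absorbed by decreasing $c$. ∎

**Lemma A.2.** *Suppose that $\int\|\xi\|^2d\mu\le K^2$ with $K\ge1$. For integers $t\ge\max\{t_0,\|a\|\}$ and $n\ge10t^2$,*

$$E\min\{1,V_\mu(a;x_1,\dots,x_n)\}\le Ct^{d+2}\Gamma_n(\mu)+CK\delta_t .$$

*Proof.* Let $j=\lfloor n/2\rfloor$ and $\Psi(b;z)=\min\{1,V_\mu(-b;z)\}$. When $V_\mu\le1$, the minimiser in (2.1) has $|w_i|\le1$. Also $\|\chi_x-\chi_{x'}\|_\mu\le K\|x-x'\|$. Shift invariance and the triangle inequality show that $\sqrt\Psi$ satisfies (A.3) with constant $K$. Hence $\Psi$ satisfies it with $2K$.

Keeping only the observations $t+1,\dots,t+j$ bounds the required expectation by $E\Psi(x_t-a;S^{t,j})$. Apply the upper bound in (A.4) at time $t$, and then the lower bound at time $T=4t^2$. This gives

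$$E\Psi(x_t-a;S^{t,j})\le C\int_{B_{2t}}\psi(b)\,db+CK\delta_t\le Ct^dE\min\{1,V^*\}+CK\delta_t,$$

where $V^*=V_\mu(0;x_{T+1},\dots,x_{T+j})$.

Now let $L=T+1$ and $q=\lfloor j/L\rfloor\ge cn/t^2$, and apply (A.1) to $x_L,x_{2L},\dots,x_{qL}$. The $i$th term has the law of $\log\{1+V_\mu(0;x_L,\dots,x_{(q-i)L})\}$, which is at least $\log(1+V^*)$. Thus $qE\log(1+V^*)\le n\Gamma_n(\mu)$, and the result follows. ∎

The next lemma is the main step towards Theorem 3.1.

**Lemma A.3.** *Let $\Lambda\subset B_H$ be compact, with $H\ge1$. Every positive measure $\mu$ on $\Lambda$ of mass at most one satisfies*

$$\Gamma_n(\mu)\le C_H\operatorname{Cap}_n(\Lambda)^{1/2}.$$

*Proof.* Write $u\otimes u$ for the operator $h\mapsto\langle h,u\rangle u$ on $L^2(\mu)$, and $\mathbf 1$ for $\chi_0$. Define

$$Q(z)=\Big(I+\sum_i\chi_{z_i}\otimes\chi_{z_i}\Big)^{-1},\qquad k(z)=\frac{Q(z)\mathbf 1}{\{1+\langle Q(z)\mathbf 1,\mathbf 1\rangle\}^{1/2}} .$$

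Then $V_\mu(a;z)=\langle Q(z)\chi_a,\chi_a\rangle$ and $\|k(z)\|_\mu\le1$. Shifting every point by $\zeta$ gives $Q(z+\zeta)=U_\zeta Q(z)U_\zeta^*$.

*Step 1: deleting observations.* For $t\le N$, the rank-one inversion formula gives

$$Q(x_{t+1},\dots,x_N)-Q(x_t,\dots,x_N)=u_t\otimes u_t,\qquad u_t=U_{x_t}k(S^{t,N-t}).$$

The sum over $t$ is $I-Q(x_1,\dots,x_N)\le I$. Fix a nonrandom function $h$ with $|h|\le1$, and put $\Psi(b;z)=|\langle U_bk(z),h\rangle|^2$. We obtain $\sum_{t\le N}\Psi(x_t;S^{t,N-t})\le1$. Summing over $N\le2n$ and dropping nonnegative terms,

$$\frac1n\sum_{j=0}^{n-1}\sum_{t=1}^nE\Psi(x_t;S^{t,j})\le2. \tag{A.6}$$

*Step 2: extracting a nonrandom measure.* In operator norm, $\|U_x-U_{x'}\|\le H\|x-x'\|$. The resolvent identity then gives

$$\|Q(z)-Q(z')\|\le2H\Big(\|\zeta\|+\sum_i\|z_i-z_i'-\zeta\|\Big).$$

Thus $\Psi$ satisfies (A.3) with $K=CH$, for every $j$. Define

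$$k_*=\frac1n\sum_{j=0}^{n-1}Ek(x_1,\dots,x_j),\qquad d\lambda=|k_*|\,d\mu .$$

Choose $h=k_*/|k_*|$, with $h=0$ where $k_*=0$. Then $\langle U_bk_*,h\rangle=F_\lambda(b)$. Since $\sum_t\delta_t<\infty$, (A.4), (A.6) and Jensen's inequality yield

$$\sum_{t=t_0}^nt^{-d/2}\int_{B_{\sqrt t}}|F_\lambda(b)|^2\,db\le C_H. \tag{A.7}$$

*Step 3: comparing energy and mass.* Choose a function $0\le\phi\le1$ supported in $B_1$ whose Fourier transform is nonnegative everywhere and at least $c$ on $B_1$. A multiple of the convolution square of $1_{B_{1/2}}$ will do. Inserting $\phi(b/\sqrt t)$ shows that the $t$th term of (A.7) is at least

$$c\iint1\{t\le\|\xi-\eta\|^{-2}\}\,\lambda(d\xi)\,\lambda(d\eta).$$

Sum over $t$. Since $\lambda(\Lambda)\le1$, the missing values $t<t_0$ contribute only a constant. Hence

$$\frac{\lambda(\Lambda)^2}{\operatorname{Cap}_n(\Lambda)}\le\iint\min\{n,\|\xi-\eta\|^{-2}\}\,\lambda(d\xi)\,\lambda(d\eta)\le C_H .$$

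Finally, write $V_j=V_\mu(0;x_1,\dots,x_j)$. Using $u/\sqrt{1+u}\ge\log(1+u)$ and (A.2),

$$\lambda(\Lambda)\ge\langle k_*,\mathbf 1\rangle=\frac1n\sum_{j=0}^{n-1}E\frac{V_j}{\sqrt{1+V_j}}\ge\Gamma_n(\mu).$$

The last two displays prove the lemma. ∎

**Lemma A.4.** *Let $n\ge3$, and let $\Lambda\subset B_n$ be nonempty and compact. Every positive measure $\mu$ on $\Lambda^+$ of mass at most $n^A$ satisfies*

$$\Gamma_n(\mu)\le C_A\operatorname{Cap}_n(\Lambda)(\log n)^{d+6}.$$

*Proof.* Let $\pi$ attain the minimum in (3.1). Perturbing $\pi$ towards a point mass shows, as in Falconer (2019, Lemma 2.1), that

$$\int\min\{n,\|\xi-\eta\|^{-2}\}\,\pi(d\eta)\ge1/\operatorname{Cap}_n(\Lambda)\qquad\text{for all }\xi\in\Lambda .$$

The integrand is at most $4\sum_rr^{-2}1\{\|\xi-\eta\|\le r\}$, where $r$ runs over $O(\log n)$ radii $2^jn^{-1/2}$, $j\ge0$. So each $\xi\in\Lambda$ is the centre of a ball $B$ of radius $r\ge n^{-1/2}$ with $r^2\le C\pi(B)\operatorname{Cap}_n(\Lambda)\log n$.

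By the Vitali covering lemma, the sixfold enlargements of a disjoint subfamily cover $\Lambda^+$. Denote their centres by $\xi_i$ and their radii by $\tau_i\ge n^{-1/2}$. Then

$$\sum_i\tau_i^2\le C\operatorname{Cap}_n(\Lambda)\log n .$$

Let $\Omega_n$ be the event that $\|x_t-x_s\|\le\sqrt{t-s}\,(\log n)^2$ for all $s<t\le n$. By Lemma A.1(1), $P(\Omega_n^c)$ decreases faster than any power of $n$.

For each $i$, divide $\{1,\dots,n\}$ into consecutive blocks of $\lceil\tau_i^{-2}(\log n)^{-4}\rceil$ times, the last possibly shorter. There are at most $2n\tau_i^2(\log n)^4$ blocks. On $\Omega_n$, we have $|(\xi-\xi_i)^\top(x_t-x_s)|\le1$ whenever $\xi$ is in the $i$th ball and $s,t$ share a block.

Let $D=\lceil\log n\rceil$. By Taylor's formula, on each block $\chi_{x_t}(\xi)$ is within $1/D!$ of $\chi_{x_t}(\xi_i)$ times a polynomial in $x_t$ of degree at most $D$. Hence all the vectors $u_\xi=(\chi_{x_t}(\xi))_{t\le n}$, $\xi\in\Lambda^+$, lie within $\sqrt n/D!$ of one subspace of dimension

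$$N\le Cn\operatorname{Cap}_n(\Lambda)(\log n)^{d+5}.$$

Let $\Pi$ be the orthogonal projection on this subspace. We have $G_\mu=\int u_\xi u_\xi^*\,d\mu\le2\Pi G_\mu\Pi+2(I-\Pi)G_\mu(I-\Pi)$. On $\Omega_n$, therefore,

$$\log\det(I_n+G_\mu)\le N\log(1+2n^{A+1})+2n^{A+1}/(D!)^2 .$$

The last term is bounded. Off $\Omega_n$, the left side is at most $n\log(1+n^{A+1})$. Take expectations and use $n\operatorname{Cap}_n(\Lambda)\ge1$. ∎

**Lemma A.5.** *Let $n\ge3$, let $\Lambda\subset B_n$ be compact, and let $\mu$ be given by (2.3). Let $w$ be the ridge weights at $a$, and put $V=V_\mu(a;x_1,\dots,x_n)$. The following hold uniformly in $\Lambda$ and in $a$ ranging over a bounded set.*

*(1) $E\min\{1,V\}\le C\operatorname{Cap}_n(\Lambda)(\log n)^\kappa$.*

*(2) Suppose that $V\le1$ and $\max_t\|x_t\|\le n$. Every continuous complex function $f$ with spectrum in $\Lambda$ and $|f(x)|\le(1+\|x\|)^p$ then satisfies*

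$$\Big|f(a)-\sum_tw_tf(x_t)\Big|\le C(\sqrt V+n^{-1}).$$

*Proof.* We may suppose that $\Lambda$ is nonempty. The mass and second moment of $\mu$ are bounded by a fixed power of $n$. For large $n$, part (1) follows from Lemmas A.2 and A.4 with $t=\lceil(\log n)^4\rceil$, since $\delta_t$ then decreases faster than any power of $n$. Smaller $n$ are covered by the constant.

For (2), take a Schwartz function $\omega$ with $\omega(0)=1$ and spectrum in $B_1$. Put $R=n^{p+3}$ and $f_R(x)=f(x)\omega(x/R)$. The spectrum of $f_R$ lies in $\Lambda^+$. By Plancherel's theorem, $f_R(x)=\int_{\Lambda^+}\chi_x(\xi)q(\xi)\,d\xi$ with $\int|q|^2\le CR^{2p+d}$.

The density in (2.3) equals $R^{2p+d}$ on $\Lambda^+$. The Cauchy–Schwarz inequality therefore gives $|f_R(a)-\sum_tw_tf_R(x_t)|\le C\sqrt V$. Finally, $|f-f_R|\le Cn^{-2}$ at $a$ and on $B_n$, and $\sum_t|w_t|\le\sqrt n$. ∎

## Appendix B: Proofs of the main results

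**Proof of Proposition 2.1.** The space $\mathcal M(\Lambda)$ is shift invariant. It has the closure property because a bounded sequence of measures on $\Lambda$ has a vaguely convergent subsequence, along which the Fourier transforms converge as distributions.

Conversely, consider the complex span of a space with the two properties. If it contains $F_\nu$, it contains $F_{h\nu}$ for every trigonometric polynomial $h$. These polynomials are dense in $L^1(|\nu|)$, by the Hahn–Banach theorem and uniqueness of Fourier transforms. So the span contains $F_{h|\nu|}$ for every $h\in L^1(|\nu|)$.

Normalised indicators of shrinking balls now show that it contains $x\mapsto\chi_x(\xi)$ for each $\xi\in\operatorname{supp}\nu$. The set $\Lambda$ of all frequencies whose exponentials belong to the span is closed and symmetric. Discretising an arbitrary finite measure on $\Lambda$ shows that its transform belongs to the span. ∎

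**Proof of the upper bounds in Theorems 3.1–3.3.** Let $f=F_\nu\in\mathcal F_\alpha(\Lambda)$ and $\Delta=\chi_a-\sum_tw_t\chi_{x_t}$. The measure $d\bar\nu=(1+\|\xi\|)^\alpha d|\nu|$ has mass at most one. Therefore

$$\Big|f(a)-\sum_tw_tf(x_t)\Big|^2=\Big|\int\Delta\,d\nu\Big|^2\le\int(1+\|\xi\|)^{-2\alpha}|\Delta|^2\,d\bar\nu .$$

By Assumption B(a), the risk of the estimator is at most $C\sup_{\xi\in\Lambda}J(w,\xi)$.

We use the minimax theorem of Fan (1953). It permits exchanging minimum and supremum for a function that is convex and lower semicontinuous on a compact convex set, and concave in its second argument. The set $\{w:E\|w\|^2\le1\}$ is weakly compact in $L^2$. For a finitely supported probability measure $\pi$ on $\Lambda$, the function $\int J(w,\xi)\,\pi(d\xi)$ is convex and weakly lower semicontinuous in $w$, and it is affine in $\pi$. Hence

$$R_n(a)\le C\min_w\sup_{\xi\in\Lambda}J(w,\xi)=C\sup_\mu EV_\mu(a;x_1,\dots,x_n), \tag{B.1}$$

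where $d\mu=(1+\|\xi\|)^{-2\alpha}d\pi$. The ridge weights are feasible here because $\|w\|^2\le V_\mu\le1$.

Each such $\mu$ has $\int\|\xi\|^2d\mu\le1$ and gives mass at most $H^{-2\alpha}$ to the complement of $B_H$. For nonnegative definite matrices, $\log\det(I+G+G')\le\log\det(I+G)+\operatorname{tr}G'$. Lemma A.2 thus gives

$$R_n(a)\le Ct^{d+2}\Big\{\sup_\mu\Gamma_n(\mu|_{B_H})+H^{-2\alpha}\Big\}+C\delta_t. \tag{B.2}$$

If $\Lambda$ is thin, Lemma A.3 shows that the supremum tends to zero for each fixed $H$. Letting $n$, then $H$, and then $t$ tend to infinity proves Theorem 3.1(a).

For Theorem 3.2, note that $r_n\ge c/n$. Restricting the infimum defining $r_n$ to $H\le n$ therefore changes it by at most a constant factor. Apply Lemma A.4 in (B.2), with $t=\lceil(\log n)^4\rceil$.

For Theorem 3.3, consider the event that $V\le1$ and $\max_t\|x_t\|\le n$. On it, Lemma A.5(2) bounds the risk conditional on the regressors by $C(V+n^{-2})$. Off it, the loss is $f^2(a)\le C$. Lemmas A.5(1) and A.1(1) complete the proof. ∎

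**Proof of the lower bounds in Theorems 3.1–3.3.** Suppose that $\Lambda_H$ is nonempty, let $\pi$ be a probability measure on it, and put $f(x)=\tau\operatorname{Re}F_\pi(x-a)$. Then $f(a)=\tau$, and $f\in\mathcal F_\alpha(\Lambda)$ if $0<\tau\le(1+H)^{-\alpha}$. By Lemma A.1(2), the Kullback–Leibler divergence between the laws of the sample under $f$ and $0$ is

$$\mathrm{KL}_n=\frac1{2\sigma^2}\sum_{t=1}^nEf^2(x_t)\le C\tau^2\Big[1+\iint\min\{n,\|\xi-\eta\|^{-2}\}\,\pi(d\xi)\,\pi(d\eta)\Big].$$

The two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL}_n)$ [Tsybakov (2009), Section 2.4]. Whenever $\mathrm{KL}_n$ is bounded, every estimator therefore errs by at least $\tau/2$, with probability at least $c$, under one of the two functions.

If $\Lambda$ is not thin, some $\Lambda_H$ carries a $\pi$ for which the integral in (1.2) is finite. Fixing this $\pi$ and $\tau=(1+H)^{-\alpha}$ proves Theorem 3.1(b).

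For Theorem 3.2, we have $r_n\le\operatorname{Cap}_n(\Lambda_1)+1\le5$. Choose $H\ge1$ with $H^{-2\alpha}=r_n/5$. Then $\operatorname{Cap}_n(\Lambda_H)\ge4r_n/5$. Take the minimiser $\pi$ in (3.1) for $\Lambda_H$, and $\tau=(2H)^{-\alpha}$. This gives $\mathrm{KL}_n\le C$ and $\tau^2\ge cr_n$.

For Theorem 3.3, take the minimiser for $\Lambda$ and $\tau^2=\min\{1,\operatorname{Cap}_n(\Lambda)\}$. Then $f\in\mathcal G_p(\Lambda)$ and again $\mathrm{KL}_n\le C$. ∎

**Proof of Theorem 4.1.** If (4.1) fails for $f$, then $\mathrm{KL}_n$ is bounded. The preceding argument applies at any $a$ with $f(a)\ne0$.

Now assume (4.1), and restrict $w_t$ to be a function of $x_1,\dots,x_t$. The martingale property gives $E|\sum_tw_te_t|^2\le\sigma^2E\|w\|^2$. The argument for (B.1) then yields $R_n(a)\le C\sup_\pi W_n(\pi,\chi_a)$, where

$$W_n(\pi,u)=\min_wE\Big\{\Big\|u-\sum_{t\le n}w_t\chi_{x_t}\Big\|_\mu^2+\|w\|^2\Big\},\qquad d\mu=(1+\|\xi\|)^{-2\alpha}d\pi .$$

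We enlarge the supremum to all positive measures $\pi$ on $\Lambda$ of mass at most one.

Fix $\pi$. Condition on $v_1$, multiply the residual by $U_{v_1}^*$, and minimise over $w_1$. By induction, $W_n(\pi,u)=\langle P_nu,u\rangle$, where $P_0=I$ and

$$\langle P_{n+1}u,u\rangle=E\big\{\langle P_nU_{v_1}^*u,U_{v_1}^*u\rangle-|\langle U_{v_1}^*u,k_n\rangle|^2\big\},\qquad k_n=\frac{P_n\mathbf 1}{(1+\langle P_n\mathbf 1,\mathbf 1\rangle)^{1/2}} .$$

The nonnegative operators $P_n$ decrease, because $w_{n+1}=0$ is allowed. They therefore converge strongly to some $P$, and $k_n$ converges to the corresponding vector $k$. The continuous function $q(a)=\langle P\chi_a,\chi_a\rangle$ takes values in $[0,1]$ and satisfies

$$q(a)=Eq(a-v_1)-E|F_{k\mu}(v_1-a)|^2. \tag{B.3}$$

Iterating from $a=0$ gives $\sum_{t\ge1}E|F_{k\mu}(x_t)|^2\le1$. By the Cauchy–Schwarz inequality, $\int(1+\|\xi\|)^\alpha|k|\,d\mu\le1$. The real and imaginary parts of $F_{k\mu}$ thus belong to $\mathcal F_\alpha(\Lambda)$, and they vanish by (4.1). Hence $k=0$ and $q(0)=0$.

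Equation (B.3) now reads $q(a)=Eq(a-v_1)$. By the theorem of Choquet and Deny (1960), a bounded continuous solution is invariant under the closed group generated by the support of $v_1$. So $q\equiv0$, and $W_n(\pi,\chi_a)$ decreases to zero for each $\pi$.

It remains to prove uniformity in $\pi$. For fixed square-integrable $w$, the function $(1+\|\xi\|)^{-2\alpha}E|\Delta(\xi)|^2$ is continuous and vanishes at infinity. Thus $W_n(\cdot,\chi_a)$ is an infimum of vaguely continuous functions, and so is upper semicontinuous. The set of measures $\pi$ is vaguely compact, and Dini's theorem gives uniform convergence. ∎

**Proof of Theorem 4.2.** We first locate the spectrum approximately, using the later observations. We then apply the ridge estimator to the earlier ones.

Let $m=\lfloor n^\vartheta\rfloor$, where $\vartheta\in(0,1/8)$ will be small, and put

$$H=m^{1/(2\alpha)},\qquad\beta=(2-s_1-s_2)/4,\qquad\lambda=n^{-\beta/4}.$$

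The exponent in a factor written $m^{O(1)}$ does not depend on $\vartheta$. We take $n$ large and use Lemma A.5 with $p=0$.

*Step 1: frequency windows.* Let $\mathcal K$ index the cubes $O_l=m^{-1/2}(l+[-1,1]^d)$, $l\in\mathbb Z^d$, that meet $B_H$. They lie in $B_{2H}$, and $|\mathcal K|\le m^{O(1)}$. Take a smooth nonnegative partition of unity $\phi_l(\xi)=\phi(\sqrt m\,\xi-l)$ subordinate to the cubes.

For $f=F_\nu$, put $f_l=F_{\phi_l\nu}$. Then $|f-\sum_{l\in\mathcal K}f_l|\le H^{-\alpha}=m^{-1/2}$ everywhere. By Fourier inversion,

$$f_l(x)=\int f(x+\zeta)\psi_l(\zeta)\,d\zeta,$$

where $\psi_l$ does not depend on $f$ and $|\psi_l|\le C$. The integral of $|\psi_l|$ outside $B_m$ decreases faster than any power of $m$.

*Step 2: noisy values of $f_l$.* Let $t_j=m+jm^4$ and $N=\lfloor(n-m)/m^4\rfloor-1$. The points $z_j=(x_{t_j}-x_m)/m^2$, $j\le N+1$, form a standard Gaussian random walk independent of $x_1,\dots,x_m$.

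Condition on all these points and on $x_1,\dots,x_m$. Outside an event of probability $O(1/n)$, we have $\|z_{j+1}-z_j\|\le m$ and $\|z_j\|\le N$ for $j\le N$, and $\|x_t\|\le m$ for $t\le m$. Assume these bounds from now on.

The vectors $\zeta_j=x_{t_j+m^2}-x_{t_j}$ are conditionally independent, with laws $N(z_{j+1}-z_j,(m^2-1)I_d)$. Their densities $p_j$ are at least $cm^{-d}$ on $B_m$. Define

$$Y_{jl}=y_{t_j+m^2}\,\psi_l(\zeta_j)\,1\{\|\zeta_j\|\le m\}/p_j(\zeta_j),\qquad 1\le j\le N.$$

For each $l$, these variables are conditionally independent, with means $f_l(x_{t_j})+O(n^{-2})$. Since $|f|\le1$, they are sub-Gaussian with constant $Cm^d$.

*Step 3: selecting windows.* Take $b\in\{a,x_1,\dots,x_m\}$ and $\Lambda'\in\mathcal L(2H,n^{-1/2})$. Compute the weights $w$ and the value $V$ of Lemma A.5 for the design $z_1,\dots,z_N$, the target $(b-x_m)/m^2\in B_1$, and the set

$$\Lambda^\circ=m^2\{\xi\in B_{2H}:\operatorname{dist}(\xi,\Lambda')\le n^{-1/2}\}\subset B_N .$$

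Call $(b,\Lambda')$ admissible if $V\le n^{s_1/2-1+\beta}=n^{-\beta-s_2/2}$. Retain $l\in\mathcal K$ if $|\sum_jw_jY_{jl}|>\lambda$ for some admissible pair.

Fix one candidate $\Lambda'$ whose $n^{-1/2}$-neighbourhood contains $\Lambda_{2H}$. By Assumption C(a) and (3.2), $\operatorname{Cap}_N(\Lambda^\circ)\le m^{O(1)}n^{s_1/2-1}$. Lemma A.5(1) and Markov's inequality show that all $m+1$ pairs involving this candidate are admissible, except with probability at most $m^{O(1)}n^{-\beta}(\log n)^\kappa$.

The logarithm of the number of triples $(l,b,\Lambda')$ is at most $m^{O(1)}n^{s_2/2}\log n$. Use $\|w\|^2\le V$, the sub-Gaussian tail bound and a union bound. With probability at least $1-1/n$, every admissible pair and every $l$ satisfy

$$\Big|\sum_jw_j\{Y_{jl}-f_l(x_{t_j})\}\Big|\le m^{O(1)}n^{-\beta/2}\sqrt{\log n}\le\lambda,$$

provided that $\vartheta$ is small.

On these events, a retained cube has $f_l\not\equiv0$ and hence meets $\Lambda$. For a discarded cube, apply Lemma A.5(2) to $z\mapsto f_l(x_m+m^2z)$ and the fixed candidate. This gives $|f_l(b)|\le3\lambda$ at all $m+1$ points $b$. For small $\vartheta$, the total exceptional probability is $O(1/m)$, and $3\lambda|\mathcal K|\le m^{-1/2}$.

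*Step 4: estimation.* Let $\widehat\Lambda$ be the union of the retained cubes. Compute the weights $w$ and the value $\widehat V$ of Lemma A.5 for $\widehat\Lambda$, the target $a$ and the first $m$ observations. The estimator is $\operatorname{Re}\sum_{t\le m}w_ty_t$, truncated to $[-1,1]$.

The sum of the retained $f_l$ is bounded by one and has spectrum in $\widehat\Lambda$. On the events above, it differs from $f$ by at most $2m^{-1/2}$ at $a,x_1,\dots,x_m$. Also $\sum_t|w_t|\le(m\widehat V)^{1/2}$. The weights and these events are independent of $e_1,\dots,e_m$. By Lemma A.5(2) and the truncation, the conditional risk on these events is at most $C(\min\{1,\widehat V\}+m^{-1})$.

Let $\Lambda^*$ be the nonrandom union of the cubes $O_l$, $l\in\mathcal K$, that meet $\Lambda$. On the same events $\widehat\Lambda\subset\Lambda^*$, so $\widehat V$ is at most the corresponding value for $\Lambda^*$. By Assumption C(a) and (3.2),

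$$\operatorname{Cap}_m(\Lambda^*)\le C(H\sqrt m)^{s_1}/m=Cm^{s_1(1+1/\alpha)/2-1}.$$

The exponent is negative, so Lemma A.5(1) completes the proof. ∎

## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* **39** 930–945.

Bhattacharya, R. N. and Ranga Rao, R. (1976). *Normal Approximation and Asymptotic Expansions*. Wiley.

Choquet, G. and Deny, J. (1960). Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* **250** 799–801.

Dong, C., Gao, J., Peng, B. and Tu, Y. (2023). Robust M-estimation for additive single-index cointegrating time series models. arXiv:2301.06631.

Dong, C., Gao, J. and Tjøstheim, D. (2016). Estimation for single-index and partially linear single-index integrated models. *Ann. Statist.* **44** 425–453.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

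Dvoretzky, A. and Erdős, P. (1951). Some problems on random walk in space. *Proc. Second Berkeley Symp. Math. Statist. Probab.* 353–367.

Falconer, K. J. (2019). A capacity approach to box and packing dimensions of projections of sets and exceptional directions. arXiv:1901.11014.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* **39** 42–47.

Juditsky, A. and Nemirovski, A. (2009). Nonparametric denoising signals of unknown local structure, II: Nonparametric regression estimation. arXiv:0903.0913.

Karlsen, H. A., Myklebust, T. and Tjøstheim, D. (2007). Nonparametric estimation in a nonlinear cointegration type model. *Ann. Statist.* **35** 252–299.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge Univ. Press.

Ostrovskii, D. M. (2024). Near-optimal and tractable estimation under shift-invariance. arXiv:2411.03383.

Park, J. Y. and Phillips, P. C. B. (2001). Nonlinear regressions with integrated time series. *Econometrica* **69** 117–161.

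Rastogi, C. and Kumar, A. (2017). Mobile sensing of two-dimensional bandlimited fields on random paths. arXiv:1711.04114.

Schienle, M. (2008). *Nonparametric Nonstationary Regression*. Ph.D. thesis, Univ. Mannheim.

Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: No regret and experimental design. *Proc. ICML*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Unnikrishnan, J. and Vetterli, M. (2013). Sampling high-dimensional bandlimited fields on low-dimensional manifolds. *IEEE Trans. Inform. Theory* **59** 2103–2127.

Vakili, S., Khezeli, K. and Picheny, V. (2021). On information gain and regret bounds in Gaussian process bandits. *Proc. AISTATS*.

Wang, Q. and Phillips, P. C. B. (2009). Structural nonparametric cointegrating regression. *Econometrica* **77** 1901–1948.
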